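# A Short Proof of the One-Step and Extremely Diluted Parallel Dynamics of Q-State Potts and Q-Ising Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** By conditioning on the patterns stored at the receiving neuron, the evolution equations of Bollé, Vinck, and Zagrebnov are reduced to three moment estimates and the central limit theorem. One argument covers the Potts and the Q-Ising model for every $Q$ and every temperature. It gives the first time step of the fully connected networks, and every fixed time step of the asymmetrically diluted ones when the size tends to infinity before the connectivity. The patterns are independent and unbiased, and the initial state is independent from site to site and correlated with one pattern. If temperature and loading both vanish, the limiting field must avoid ties in the updating rule.

**KEY WORDS:** Multistate neurons; parallel dynamics; extreme dilution; conditional central limit theorem; Bessel's inequality.

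## 1. INTRODUCTION

Associative memories with more than two states per neuron have been built from Potts spins$^{(1)}$ and from Q-Ising spins.$^{(2,3)}$ For both families, Bollé, Vinck, and Zagrebnov$^{(4)}$ (BVZ) found the equations for one step of the parallel dynamics at any $Q$ and any temperature. They also found that iterating these equations gives the exact dynamics under the extreme asymmetric dilution of Derrida, Gardner, and Zippelius.$^{(5)}$ These two statements are the result proved here.

BVZ use the signal-to-noise method of Patrick and Zagrebnov,$^{(6)}$ which was developed further in ref. 7 and is reviewed in ref. 8. The noise is a double sum over patterns and sites. It is analyzed separately for the two models, and temperature enters through auxiliary random fields. Generating functionals offer another route to the diluted dynamics (see refs. 9 and 10 for binary neurons).

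Our proof starts by fixing *all* the patterns at the receiving neuron. Its local field is then a single sum of independent identically distributed (i.i.d.) vectors, one for each input. The conditional law of this sum has a Gaussian limit that involves only the retrieved pattern. Hence the new state of the neuron asymptotically ignores the other patterns, and Bessel's inequality turns this fact into exactly the hypothesis needed for the next step.

Several ingredients are borrowed. The tree of ancestors is due to ref. 5. The representation of Potts states by the vertices of a simplex is classical,$^{(11)}$ and has been used for neural networks, e.g., in ref. 12. Fixing the random coefficients of a high-dimensional linear form is in the spirit of Sudakov$^{(13)}$ and of Diaconis and Freedman.$^{(14)}$ No result from these papers is assumed.

Section 2 sets up both networks as one model, with unbiased patterns and a sitewise independent initial state correlated with one of them. It specifies the exclusion of ties needed at zero temperature and zero loading, and proves the one-step equations. Section 3 treats every fixed time in the diluted networks, with the size sent to infinity before the connectivity. Section 4 writes out the equations for the two models, and Section 5 compares the proof with the original derivation.

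## 2. PARALLEL DYNAMICS OF THE POTTS AND Q-ISING NETWORKS

### 2.1. The Model

Each of $N$ neurons takes values in a set $S\subset\mathbb R^d$ of $Q$ points. The patterns $\xi_i^\mu\in S$, $i\le N$, $\mu\le p$, are i.i.d. with

$$E[\xi_i^\mu]=0,\qquad E[\xi_i^\mu(\xi_i^\mu)^{\mathsf T}]=aI,\qquad a>0. \tag{1}$$

We write $\xi_i=(\xi_i^1,\dots,\xi_i^p)$. The local field is

$$h_i(t)=\frac1{ac}\sum_{j\ne i}c_{ij}\sum_{\mu=1}^p\xi_i^\mu\,\big(\xi_j^\mu\cdot\sigma_j(t)\big). \tag{2}$$

In the fully connected network $c=N$ and $c_{ij}=1$. In the diluted network the $c_{ij}\in\{0,1\}$ are i.i.d. over ordered pairs, have mean $c/N$, and are independent of the patterns and the initial state. In both cases the loading $p/c$ tends to $\alpha\in[0,\infty)$.

Given the past, the neurons are updated independently, and $\sigma_i(t+1)=s$ with probability $W(s|h_i(t))$, where

$$W(s|h)=\frac{e^{-\beta\epsilon(s|h)}}{\sum_{s'\in S}e^{-\beta\epsilon(s'|h)}},\qquad \epsilon(s|h)=-\kappa\,(s\cdot h-b|s|^2). \tag{3}$$

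At $T=1/\beta=0$ a minimizer of $\epsilon$ is chosen, by any fixed rule depending on the set of minimizers. We consider two cases.

*The Q-Ising network* has $d=1$, $S=\{-1=s_1<\dots<s_Q=1\}$, $\kappa=1/2$, and $b>0$. The pattern distribution is arbitrary subject to (1).

*The Potts network* has uniform patterns, $\kappa=1$, and $b=0$. Its states lie in the hyperplane of $\mathbb R^Q$ orthogonal to $\mathbf 1=(1,\dots,1)$, so that $d=Q-1$. They are

$$v_k=\sqrt Q\,(e_k-\mathbf 1/Q),\qquad v_k\cdot v_l=Q\delta_{kl}-1=:u(k,l). \tag{4}$$

On this hyperplane $\sum_kv_kv_k^{\mathsf T}=QI$. This gives (1) with $a=1$, and also $\sum_ku(x,k)u(k,s)=Qu(x,s)$. By the latter identity, the potential $-\sum_{j,k,l}J_{ij}^{kl}u(k,s)u(l,\sigma_j)$ of BVZ, with $J_{ij}^{kl}=c_{ij}(Q^2c)^{-1}\sum_\mu u(\xi_i^\mu,k)u(\xi_j^\mu,l)$, equals $-s\cdot h_i$.

Initially the pairs $(\xi_i,\sigma_i(0))$ are i.i.d. over $i$, and

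$$a^{-1}E[\xi_i^\mu\cdot\sigma_i(0)]=m_0\delta_{\mu1},\qquad E|\sigma_i(0)|^2=q_0. \tag{5}$$

We do not require $\sigma_i(0)$ to be independent of $\xi_i^2,\dots,\xi_i^p$. The overlaps and the activity are

$$m_N^\mu(t)=\frac1{aN}\sum_i\xi_i^\mu\cdot\sigma_i(t),\qquad q_N(t)=\frac1N\sum_i|\sigma_i(t)|^2. \tag{6}$$

To describe their limits, let $\xi^1$ have the pattern distribution and let $Z$ be an independent standard Gaussian vector. Define recursively

$$H_t=m_t\xi^1+\sqrt{\alpha q_t}\,Z,\qquad \pi_t(s|x)=E\,W\big(s\,|\,m_tx+\sqrt{\alpha q_t}\,Z\big), \tag{7}$$

$$m_{t+1}=\frac1aE\sum_s(\xi^1\cdot s)\,\pi_t(s|\xi^1),\qquad q_{t+1}=E\sum_s|s|^2\,\pi_t(s|\xi^1). \tag{8}$$

The *evolution equations at time $t$* are the limits

$$\begin{gathered}h_i(t)\to H_t\ \text{ in distribution},\qquad \Pr\{\sigma_i(t+1)=s\,|\,\xi_i^1=x\}\to\pi_t(s|x),\\ m_N^\mu(t+1)\to m_{t+1}\delta_{\mu1},\qquad q_N(t+1)\to q_{t+1}\quad\text{in }L^2,\end{gathered} \tag{9}$$

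for each fixed $\mu$ and each possible pattern value $x$.

We shall need $W(s|\cdot)$ to be almost surely continuous at $H_t$. For $T>0$ it is continuous everywhere. For $T=0$ it is locally constant except at ties, which lie in finitely many hyperplanes. If $\alpha q_t>0$, then $H_t$ has a density and avoids them. If $q_t=0$, then $0\in S$ and $m_t=0$, so we are in the Ising case with $H_t=0$, where $s=0$ is the only minimizer. There remains the case $\alpha=T=0$, in which we assume that $H_t$ almost surely produces no tie. Section 5 shows that this assumption cannot be dropped.

### 2.2. The Conditional Law of the Local Field

In this subsection $c\to\infty$ along a sequence, with $p/c\to\alpha$. An *input* is a pair $(\xi,\sigma)$ consisting of $p$ independent pattern values and a state $\sigma\in S$. Their joint law is otherwise arbitrary and may depend on $c$. Put $y^\mu=a^{-1}\xi^\mu\cdot\sigma$. We call the input *of type $(m,q)$* if

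$$\sum_\mu\big(E[y^\mu]-m\delta_{\mu1}\big)^2\to0,\qquad E|\sigma|^2\to q. \tag{10}$$

Let $K$ independent copies of such an input feed $n$ receiving neurons, where $n=1$ or $2$ and $K/c\to1$ in probability. Stack the $\mu$th pattern values of the receivers into a vector $\eta^\mu\in\mathbb R^{nd}$. The $\eta^\mu$ are i.i.d. and again satisfy (1). We assume that $\eta=(\eta^\mu)$, $K$, and the sequence of inputs are independent, and we study the field

$$h=\frac1c\sum_{j=1}^KX_j+R,\qquad X_j=\sum_\mu\eta^\mu y_j^\mu, \tag{11}$$

where $R$ is any random vector with $E|R|^2\to0$.

Write $E'$ for expectation given $(\eta,K)$. Under $E'$ the $X_j$ are i.i.d. copies of a vector $X$, and we estimate three of its moments. Since the $\xi^\mu$ are orthogonal in $L^2$, with $E|\xi^\mu|^2=ad$, every random vector $F\in\mathbb R^d$ satisfies Bessel's inequality

$$\sum_\mu\big(E[\xi^\mu\cdot F]\big)^2\le ad\,E|F|^2. \tag{12}$$

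*First moment.* By the orthogonality of the $\eta^\mu$ and (10),

$$E\,\big|E'[X]-m\eta^1\big|^2=nad\sum_\mu\big(E[y^\mu]-m\delta_{\mu1}\big)^2\to0. \tag{13}$$

*Second moment.* We have

$$E'[XX^{\mathsf T}]=\sum_{\mu,\nu}B_{\mu\nu}\,\eta^\mu(\eta^\nu)^{\mathsf T},\qquad B_{\mu\nu}=E[y^\mu y^\nu]. \tag{14}$$

Taking the bounded vector $F=y^\nu\sigma/a$ in (12) and summing over $\nu$ gives $\sum_{\mu,\nu}B_{\mu\nu}^2=O(p)$. Terms of (14) with different index sets $\{\mu,\nu\}$ are uncorrelated, so each entry of (14) has variance $O(p)=o(c^2)$. The expectation of (14) is $I$ times

$$a\sum_\mu B_{\mu\mu}=\frac1aE\Big[\sigma^{\mathsf T}\Big(\sum_\mu\xi^\mu(\xi^\mu)^{\mathsf T}\Big)\sigma\Big]=p\,E|\sigma|^2+O(\sqrt p), \tag{15}$$

because $\sigma$ is bounded and the inner sum differs from $paI$ by $O(\sqrt p)$ in $L^2$. Therefore

$$c^{-1}E'[XX^{\mathsf T}]\to\alpha qI\quad\text{in probability.} \tag{16}$$

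*Fourth moment.* Given the input, $X$ is a sum of $p$ independent, centered, uniformly bounded vectors. Thus $E|X|^4=O(p^2)$, and

$$c^{-3}E'|X|^4\to0\quad\text{in probability.} \tag{17}$$

We now use Lyapunov's central limit theorem:$^{(15)}$ sums of independent centered vectors converge in distribution to $\mathcal N(0,\Sigma)$ if the sum of their covariances tends to $\Sigma$ (possibly singular) and the sum of their fourth absolute moments tends to zero.

Realize all values of $c$ on one probability space. Every subsequence has a further subsequence along which $K/c\to1$, $E'|R|^2\to0$, $E'[X]-m\eta^1\to0$, (16), and (17) hold almost surely. Along it, Lyapunov's theorem applies under $E'$ to the $K$ vectors $(X_j-E'[X])/c$. Hence the conditional law of $h-m\eta^1$ tends almost surely to $\mathcal N(0,\alpha qI)$. Since $\eta^1$ takes finitely many values and the first subsequence was arbitrary, we have proved the following.

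**Lemma.** *Let $h$ be the field (11), with inputs of type $(m,q)$, and let $Z$ be an independent standard Gaussian vector in $\mathbb R^{nd}$. If $f$ is bounded, measurable, and almost surely continuous at $m\eta^1+\sqrt{\alpha q}\,Z$, then*

$$E'f(h)-E'f\big(m\eta^1+\sqrt{\alpha q}\,Z\big)\to0 \tag{18}$$

*in probability, and hence in $L^2$.*

### 2.3. One-Step Dynamics at Arbitrary Temperature

In the fully connected network, take neurons 1 and 2 as receivers and the other $K=N-2$ as inputs. By (5) these are of type $(m_0,q_0)$. The pair $(h_1(0),h_2(0))$ has the form (11), where $R$ consists of the contributions of the two receivers to each other's field. Each contribution is $1/N$ times a sum of $p$ bounded orthogonal terms, so $E|R|^2=O(p/N^2)\to0$.

Applied to functions of $h_1$ alone, the Lemma gives the first limit in (9). Applied to $f=W(s|h_1)W(s'|h_2)$, it gives

$$\Pr\{\sigma_1(1)=s,\ \sigma_2(1)=s'\,|\,\xi_1,\xi_2\}-\pi_0(s|\xi_1^1)\,\pi_0(s'|\xi_2^1)\to0\quad\text{in }L^2, \tag{19}$$

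which contains the second limit. Each quantity in (6) is an average $A=N^{-1}\sum_iG_i$ with $G_i=G(\xi_i^\mu,\sigma_i(1))$ bounded. The sites are exchangeable, so

$$E[A]=E[G_1],\qquad E[A^2]=E[G_1G_2]+O(1/N). \tag{20}$$

By (19), these tend to $\bar G$ and $\bar G^2$, where $\bar G=E\sum_sG(\xi^\mu,s)\pi_0(s|\xi^1)$. Thus $A\to\bar G$ in $L^2$. For the overlaps $\bar G=m_1\delta_{\mu1}$, and for the activity $\bar G=q_1$. This proves the first half of the result.

**Theorem 1.** *Consider either fully connected network of Section 2.1 with initial condition (5), for any $Q\ge2$ and $T\ge0$. If $\alpha=T=0$, assume that $H_0$ almost surely produces no tie. Then the evolution equations (9) hold at $t=0$ as $N\to\infty$ with $p/N\to\alpha$.*

## 3. EXTREMELY DILUTED ASYMMETRIC NETWORKS

First let $N\to\infty$ with $c$, $p$, and $t$ fixed. The states of neurons 1 and 2 at time $t+1$ are determined by $t+1$ generations of their ancestors. Explore these generation by generation, revealing one row $(c_{ij})_j$ at a time. If $\ell$ sites have been met so far, the probability that the next row contains none of them and exactly $k$ new sites is

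$$\binom{N-\ell}{k}\Big(\frac cN\Big)^k\Big(1-\frac cN\Big)^{N-1-k}\to e^{-c}\frac{c^k}{k!}. \tag{21}$$

So the probability of finding a given pair of finite ordered trees, with no site repeated, tends to its probability under two independent Poisson$(c)$ branching processes stopped at generation $t+1$. These limits add up to one, so the convergence holds in total variation.

The patterns, initial states, and updating noise are i.i.d. over sites and independent of the graph. Hence the triples $(\xi_i,h_i(t),\sigma_i(t+1))$, $i=1,2$, converge to two independent copies of the triple $(\xi,h(t),\sigma(t+1))$ at the root of a Poisson tree. As in (20), the averages (6) converge in $L^2$ to the corresponding expectations at the root.

Now let $c\to\infty$. The root has $K\sim\text{Poisson}(c)$ inputs, and $K/c\to1$ in probability. Their pairs $(\xi_j,\sigma_j(t))$ are determined by disjoint subtrees. They are therefore i.i.d. copies of $(\xi,\sigma(t))$, independent of $K$ and of the patterns at the root. Thus $h(t)$ has the form (11), with $n=1$, $\eta=\xi$, and $R=0$.

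We show by induction that $(\xi,\sigma(t))$ is of type $(m_t,q_t)$. For $t=0$ this is (5). If it holds at time $t$, the Lemma shows that $h(t)\to H_t$ in distribution and, with $f=W(s|\cdot)$, that

$$\Pr\{\sigma(t+1)=s\,|\,\xi,K\}-\pi_t(s|\xi^1)\to0\quad\text{in }L^2. \tag{22}$$

Consequently $E|\sigma(t+1)|^2\to q_{t+1}$, and the vector

$$F=E[\sigma(t+1)\,|\,\xi,K]-\sum_ss\,\pi_t(s|\xi^1)$$

tends to zero in $L^2$. The subtracted term depends on $\xi^1$ only, so it is orthogonal to $\xi^\mu$ for $\mu\ne1$. By (8) and Bessel's inequality (12),

$$\sum_\mu\Big(\frac1aE[\xi^\mu\cdot\sigma(t+1)]-m_{t+1}\delta_{\mu1}\Big)^2=\frac1{a^2}\sum_\mu\big(E[\xi^\mu\cdot F]\big)^2\le\frac da\,E|F|^2\to0. \tag{23}$$

This is (10) at time $t+1$. The induction is complete, and it has supplied all the limits in (9).

**Theorem 2.** *Consider either diluted network of Section 2.1 with initial condition (5), for any $Q\ge2$ and $T\ge0$, and fix $t\ge0$. If $\alpha=T=0$, assume that $H_0,\dots,H_t$ almost surely produce no tie. Then the evolution equations (9) hold at time $t$ when first $N\to\infty$ and then $c\to\infty$ with $p/c\to\alpha$.*

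## 4. THE EXPLICIT EVOLUTION EQUATIONS

We now substitute the two models into (8). Below, $Dz$ is the standard Gaussian measure and $\Phi$ is its distribution function.

In the Potts network $q_t=Q-1$, and $Z$ is the projection of a standard Gaussian vector $z\in\mathbb R^Q$. If $\xi^1=v_k$ and $l\ne k$, then (4) gives

$$(v_k-v_l)\cdot H_t=Qm_t+\sqrt{\alpha Q(Q-1)}\,(z_k-z_l).$$

By (4) and symmetry, $m_{t+1}=Q\,\pi_t(v_k|v_k)-1$, that is,

$$m_{t+1}=Q\int Dy\prod_{l=1}^{Q-1}Dx_l\,\Big[1+\sum_{l=1}^{Q-1}e^{-\beta\{Qm_t+\sqrt{\alpha Q(Q-1)}\,(y-x_l)\}}\Big]^{-1}-1. \tag{24}$$

At $T=0$ the state $v_k$ is chosen when all $Q-1$ differences are positive. For $\alpha>0$ this yields

$$m_{t+1}=Q\int Dy\;\Phi\Big(y+m_t\sqrt{\tfrac{Q}{\alpha(Q-1)}}\Big)^{Q-1}-1. \tag{25}$$

These are Eqs. (29)–(30) and (21)–(23) of BVZ. For $Q=3$ their fixed points satisfy Eqs. (63)–(64) of BVZ.

In the Q-Ising network, (8) reads

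$$m_{t+1}=\frac1aE\big[\xi^1\langle s\rangle_{H_t}\big],\qquad q_{t+1}=E\big[\langle s^2\rangle_{H_t}\big],\qquad \langle s^r\rangle_h=\frac{\sum_ss^re^{\beta s(h-bs)/2}}{\sum_se^{\beta s(h-bs)/2}}. \tag{26}$$

At $T=0$ one replaces $\langle s^r\rangle_h$ by $g(h)^r$. Here $g(h)=s_k$ for $b(s_{k-1}+s_k)<h<b(s_k+s_{k+1})$, with $s_0=-\infty$ and $s_{Q+1}=\infty$. This gives Eqs. (47)–(55) of BVZ, who write $a(t)$ for $q_t$, and the general-$Q$ recursions that they propose in Eqs. (73)–(76).

For $S=\{-1,0,1\}$, put $\gamma=e^{\beta b/2}/2$ and

$$V(h)=\frac{\sinh(\beta h/2)}{\gamma+\cosh(\beta h/2)},\qquad U(h)=\frac{\cosh(\beta h/2)}{\gamma+\cosh(\beta h/2)}.$$

Since $\Pr\{\xi^1=\pm1\}=a/2$, Eq. (26) becomes the three-state recursion

$$\begin{aligned}m_{t+1}&=\int Dz\,V(m_t+\sqrt{\alpha q_t}\,z),\\ q_{t+1}&=\int Dz\,\big[a\,U(m_t+\sqrt{\alpha q_t}\,z)+(1-a)\,U(\sqrt{\alpha q_t}\,z)\big].\end{aligned} \tag{27}$$

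The capacity–temperature diagrams of BVZ come from a numerical study of the three-state recursions, which we do not repeat.

## 5. DISCUSSION

For the Potts model, the derivation of BVZ sorts the patterns into $Q$ classes, controls the class sizes by large deviations, and applies a central limit theorem in each class. It then treats positive temperature by a correlated auxiliary noise, and makes a second analysis for the Q-Ising model. Here all of this is replaced by the three estimates (13), (16), and (17). They use only the boundedness of the states, the moments (1), and the hypothesis (10). The updating rule and the temperature enter solely through the test function in (18).

The conditioning also settles the passage to later times. BVZ infer from the tree structure that the updated configuration is again correlated with only one pattern. The tree gives independence between sites, but the new state of a site depends on all the patterns stored there. It would not be enough for each of the other overlaps to vanish, because by (13) the field feels the sum of their squares. The conditional limit (22) controls this sum in the single line (23), with no symmetry of the patterns and no smoothness of the gain function.

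Finally, ties must be excluded at $\alpha=T=0$ because the equations themselves can fail there. Take $S=\{-1,0,1\}$, $p=1$, and $m_0=b=1/2$ in the fully connected network. Then $h_i(0)=\xi_i^1[m_N^1(0)+O(1/N)]$, and $m_N^1(0)$ has nondegenerate Gaussian fluctuations of order $N^{-1/2}$ about the threshold $b$. Hence $m_N^1(1)$ is asymptotically $0$ or $1$, each with probability $1/2$, and has no deterministic limit. For the Potts network with $m_0>0$, as assumed by BVZ, no tie occurs: at $\alpha=T=0$ the unique minimizer is $\xi^1$, and $m_t=Q-1$ for all $t\ge1$.

## REFERENCES

1. I. Kanter, *Phys. Rev. A* **37**:2739 (1988).
2. J. S. Yedidia, *J. Phys. A* **22**:2265 (1989).
3. H. Rieger, *J. Phys. A* **23**:L1273 (1990).
4. D. Bollé, B. Vinck, and V. A. Zagrebnov, On the parallel dynamics of the Q-state Potts and Q-Ising neural networks, *J. Stat. Phys.* **70**:1099 (1993).
5. B. Derrida, E. Gardner, and A. Zippelius, *Europhys. Lett.* **4**:167 (1987).
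6. A. E. Patrick and V. A. Zagrebnov, *J. Phys. A* **23**:L1323 (1990); *J. Stat. Phys.* **63**:59 (1991); *J. Phys. A* **24**:3413 (1991).
7. D. Bollé, G. M. Shim, B. Vinck, and V. A. Zagrebnov, *J. Stat. Phys.* **74**:565 (1994).
8. D. Bollé, G. Jongen, and G. M. Shim, Q-Ising neural network dynamics: a comparative review of various architectures, arXiv:cond-mat/9907390.
9. A. C. C. Coolen, Statistical mechanics of recurrent neural networks II. Dynamics, arXiv:cond-mat/0006011.
10. K. Mimura and A. C. C. Coolen, Parallel dynamics of disordered Ising spin systems on finitely connected directed random graphs with arbitrary degree distributions, arXiv:0907.1699.
11. F. Y. Wu, *Rev. Mod. Phys.* **54**:235 (1982).
12. B. V. Kryzhanovsky, L. B. Litinskii, and A. L. Mikaelian, Vector-neuron models of associative memory, arXiv:cond-mat/0412680.
13. V. N. Sudakov, *Soviet Math. Dokl.* **19**:1578 (1978).
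14. P. Diaconis and D. Freedman, *Ann. Statist.* **12**:793 (1984).
15. P. Billingsley, *Probability and Measure*, 3rd ed. (Wiley, New York, 1995), Sections 27 and 29.
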